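# Dimension and eccentricity in subdivisions of measures by iterated PCA and iterated 2-means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$ without atoms. It is proved that at $\mu$-almost every point where the lower local dimension exceeds an integer $k$, the cells of iterated PCA have $k+1$ comparable leading principal values on a set of levels of positive lower density. For iterated 2-means the same holds, with upper density, when $k=d-1$. It can fail when $k=1$, even for data of arbitrarily large dimension.

Keywords: PCA, $k$-means, partition trees, intrinsic dimension, local entropy averages.

## 1 Introduction and results

A common way to describe a data set is to cut it recursively into cells and run principal components analysis (PCA) in each cell. The number of large eigenvalues is then read as the dimension of the data. When the cuts are chosen by the data, this reading needs justification, since a bad sequence of cuts turns even a solid cube into needles. In this article we ask whether the cells made by the two standard cutting rules can look lower dimensional than the data.

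The data will be a Borel probability measure $\mu$ on $\mathbb R^d$ with compact support and no atoms. After a similarity, its support lies in a closed ball $U_0$ of diameter 1. For a set $U$ of positive mass, let $\mu_U$ be the normalized restriction of $\mu$ to $U$. Let $c(U)$ be its centroid and $\lambda_1(U)\ge\dots\ge\lambda_d(U)$ the eigenvalues of its covariance matrix. The eccentricity of $U$ is $\lambda_1/\lambda_d$.

Starting from $U_0$, every cell $U$ is divided into the children $U\cap\{\ell\ge0\}$ and $U\cap\{\ell<0\}$, where $\ell$ is an affine function whose gradient is a unit vector $v$.

* In *iterated PCA*, $v$ is an eigenvector for $\lambda_1(U)$, and $\ell(c(U))=0$.
* In *iterated 2-means*, the children $A_1,A_2$ minimize the energy $\sum_i\int_{A_i}\|y-c(A_i)\|^2d\mu$ among all partitions of $U$ in two, and $\{\ell=0\}$ is the perpendicular bisector of their centroids. Such a minimizer exists; see [1].

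Ties are broken arbitrarily. All cells are convex and have positive mass. We write $U_n(x)$ for the cell at level $n$ containing $x$.

Szlam [7] studied the uniform measure on a bounded open set. He proved for both rules that, outside an exceptional set of codimension two, the eccentricity of $U_n(x)$ is eventually bounded by a constant depending only on $d$. We know of no earlier bound of this kind for these subdivisions of other data. Verma, Kpotufe and Dasgupta [8] start from the assumption that the cells have few large eigenvalues, and deduce that their diameters decrease quickly. Liao and Maggioni [3] take a lower bound on the leading eigenvalues of the cells as a hypothesis, and verify it for cover trees on manifolds. Much more is known when cells are replaced by balls. See [4] for dimension estimation by PCA in balls, and [6] for the fact that a measure of large dimension is well spread in balls at a positive proportion of scales.

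We measure the dimension of the data at $x$ by the lower local dimension
$$\underline{\dim}(\mu,x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}.$$
Throughout, $\mu$ is as above, and $C$ denotes constants which depend only on $d$ and may change from line to line.

**Proposition 1.1.** *Subdivide $\mu$ by iterated PCA. Let $1\le k<d$ be an integer and let $0<\delta\le1$. For $\mu$-almost every $x$ with $\underline{\dim}(\mu,x)\ge k+\delta$, the set of $n$ such that*
$$\lambda_1(U_n(x))\le(2/\delta)^{C/\delta}\,\lambda_{k+1}(U_n(x))$$
*has lower density at least $\delta/C$.*

For 2-means there is a similar statement when the codimension is less than one.

**Proposition 1.2.** *Subdivide $\mu$ by iterated 2-means. Let $d\ge2$ and $0<\delta\le1$. For $\mu$-almost every $x$ with $\underline{\dim}(\mu,x)\ge d-1+\delta$, the set of $n$ such that $U_n(x)$ has eccentricity at most $(2/\delta)^{C/\delta^2}$ has upper density at least $\delta/C$.*

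In higher codimension the two rules differ. Iterated 2-means can make data of any dimension look one dimensional.

**Proposition 1.3.** *For every $s>1$ there are $d$, $\kappa>0$, and a measure $\mu$ on $\mathbb R^d$ as above, with local dimension $s$ almost everywhere, such that the cells of iterated 2-means satisfy*
$$\lambda_1(U_n(x))\ge\kappa\,n\,\lambda_2(U_n(x))\qquad\text{for all }n,$$
*for all $x$ in a set of measure at least $1/2$.*

With more regularity we can control every fine level. Recall that $\mu$ is Ahlfors regular of dimension $s$ if, for some $A$, we have $A^{-1}r^s\le\mu(B(x,r))\le Ar^s$ for all $x$ in the support and $0<r\le1$.

**Proposition 1.4.** *Subdivide $\mu$ by either rule.*

*(a) If $\mu$ is Ahlfors regular of dimension $s$ and $1\le k<s$, then for $\mu$-almost every $x$ and all large $n$, we have $\lambda_1(U_n(x))\le n^{C/(s-k)}\lambda_{k+1}(U_n(x))$.*

*(b) For almost every $x$ with respect to the absolutely continuous part of $\mu$, and all large $n$, the eccentricity of $U_n(x)$ is at most $C$.*

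Some remarks:

1. The threshold in propositions 1.1 and 1.2 is sharp, since data on a $k$-plane can have dimension $k$ and has $\lambda_{k+1}=0$.

2. The density $\delta/C$ in proposition 1.1 has the right order. Take independent random signs $\xi_i,\xi_i'$, and a set $J\subset\mathbb N$ of density $\delta$ made of runs and gaps whose lengths tend to infinity. The law of $(\sum_i\xi_i2^{-i},\sum_{i\in J}\xi_i'2^{-i})$ has local dimension $1+\delta$, and PCA reveals its signs one at a time in order of index. The eccentricity is unbounded, and is below any given constant on a set of levels of upper density at most $2\delta$. The case $\delta=1$ shows that absolute continuity in proposition 1.4(b) cannot be replaced by full dimension.

3. The proof in [7] compares the variance of a convex cell with its width. No such comparison holds for a general measure: a tiny distant mass can dominate the covariance, and cuts can be arbitrarily unbalanced. We count cells instead. One consequence, lemma 2.3, may be useful elsewhere. For every $\mu$ as above and both rules, the fine cells around a typical point have the same mass as the corresponding balls, up to logarithmic factors.

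4. The block averaging in section 2 adapts the local entropy averages of [2, 6] to cells chosen by the data. The volume of a neighborhood of a convex set, which we use for counting, serves as a potential function for hyperplane cuts in [5]. In proposition 1.4(b), the idea of tracing the faces of a thin cell back to the cuts that made them is from [7].

## 2 Proof of proposition 1.1

The lemmas in this section apply to both rules. We write $|\cdot|$ for volume and $\Omega^\eta$ for the closed $\eta$-neighborhood of $\Omega$. For a cell $U$ with centroid $c$, put
$$\sigma(U)^2=\int\|y-c\|^2d\mu_U=\sum_i\lambda_i(U),\qquad a(U)=\int\|y-c\|\,d\mu_U .$$
Then $0<a\le\sigma\le1/2$. A subscript $n$ means evaluation at $U_n(x)$, and $m_n=\mu(U_n(x))$.

The partition $\{A,U\setminus A\}$ has energy $\mu(U)(\sigma^2-G(A))$, where the *gain* $G(A)$ is
$$G(A)=\frac{\|\int_A(y-c)\,d\mu_U\|^2}{\mu_U(A)\,\mu_U(U\setminus A)}=\mu_U(A)\,\mu_U(U\setminus A)\,\|c(A)-c(U\setminus A)\|^2 .\tag{1}$$
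So 2-means maximizes the gain. Define
$$b(U)=\frac{\sigma(U)}{2d}\ \text{ for PCA},\qquad b(U)=\max_A G(A)^{1/2}\ \text{ for 2-means}.$$
The first lemma says that a cell always reaches a definite distance from its centroid, transversally to its cut.

**Lemma 2.1.** *There is a unit vector $u$ with $|\langle u,v\rangle|\ge1/(2d)$ such that the segment $[c,c+bu]$ lies in $\overline U$. Moreover,*
$$b\ge\frac a{2d},\qquad b\ge\frac{\sigma}{3d\sqrt{\log(2/\sigma)}}.$$

*Proof.* For PCA the two inequalities are immediate. Also
$$\int\ell^2d\mu_U=\lambda_1\ge\frac1{2d}\int(\|y-c\|^2+\sigma^2)\,d\mu_U .$$
So some $y\in U$ has $\ell(y)^2\ge(\|y-c\|^2+\sigma^2)/(2d)$, and we take $u$ in the direction of $y-c$.

For 2-means, the segment joining the centroids of the children is parallel to $v$ and contains $c$. By (1) its length is at least $2b$, so one of $u=\pm v$ works. Let $z$ be a coordinate of $y-c$, or its negative. Applying (1) to $\{z>0\}$ gives $\int|z|\,d\mu_U\le b$, whence $a\le db$. Applying it to $\{z>r\}$ gives $\mu_U\{z>r\}\le b^2/r^2$, whence $\mu_U\{\|y-c\|>r\}\le2d^2b^2/r^2$. Therefore
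$$\sigma^2=\int_0^12r\,\mu_U\{\|y-c\|>r\}\,dr\le\frac{\sigma^2}4+4d^2b^2\log\frac2\sigma ,$$
which gives the last inequality. $\square$

We will use the following *slab bound*. If a convex body $P$ has width at least $w$ in some direction, then a slab of thickness $\tau$ perpendicular to that direction meets $P$ in volume at most $d\tau|P|/w$. This holds because $P$ contains two cones over any section, of total height at least $w$.

Call a point $x$ *$(n,\rho,K)$-regular* if
$$\|x-c_j\|\le Kb_j\quad\text{and}\quad\rho\le Kb_j\qquad\text{for all }0\le j<n .$$

**Lemma 2.2.** *Let $n,K\ge1$ and $\rho>0$, and let $\Omega$ be compact and convex. Let $\mathcal W$ be the family of level $n$ cells which contain an $(n,\rho,K)$-regular point $x$ with $B(x,\rho)\subset\Omega$. Then, with $\eta=\rho/(8d^2Kn)$,*
$$\sum_{W\in\mathcal W}|(\overline W\cap\Omega)^\eta|\le e\,|\Omega^\eta| .$$
*In particular $\#\mathcal W\le C|\Omega^\eta|/\eta^d$. The same holds for the tree of descendants of any cell.*

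*Proof.* Let $U$ be a proper ancestor of a member of $\mathcal W$, and let $x\in U$ be the corresponding regular point. Contract the segment of lemma 2.1 toward $x$ by the factor $\rho/(2Kb)\le1$. The image lies in $\overline U\cap B(x,\rho)$, and its width in the direction $v$ is at least $w=\rho/(4dK)$. So $P=(\overline U\cap\Omega)^\eta$ has width at least $w$ in that direction.

The corresponding sets $P_\pm$ for the two children lie in $P\cap\{\pm\ell\ge-\eta\}$. By the slab bound,
$$|P_+|+|P_-|\le(1+2d\eta/w)|P|=(1+1/n)|P| .$$
Thus the sum of these volumes over the ancestors of $\mathcal W$ grows by a factor of at most $1+1/n$ at each of the $n$ levels. $\square$

Let $X$ have law $\mu$, and let $\mathcal F_n$ be the $\sigma$-field generated by the level $n$ cells. If $R$ denotes either $\sigma$ or $a$, then for $j\le n$,
$$\mathbb E\big[\|X-c_j\|\,\big|\,\mathcal F_j\big]\le R_j,\qquad\mathbb E[R_n\mid\mathcal F_j]\le2R_j .\tag{2}$$
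The second inequality holds for $\sigma$ because $\sigma_n^2$ is a supermartingale. It holds for $a$ because $a_n\le2\,\mathbb E[\|X-c_j\|\mid\mathcal F_n]$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $x$ and all large $n$,
$$\|x-c_j\|\le n^2R_j\quad\text{and}\quad R_n\le n^3R_j\qquad\text{for all }j\le n .\tag{3}$$

**Lemma 2.3.** *Put $t_n=\log(1/\sigma_n)$ and $r_n=2n^2\sigma_n$. For $\mu$-almost every $x$ and all large $n$, we have $n\le Ct_n$ for PCA, $n\le Ct_n^2$ for 2-means, and*
$$t_n^{-C}\mu(B(x,r_n))\le m_n\le2\mu\big(U_n\cap B(x,r_n)\big).\tag{4}$$

*Proof.* By (3), $B(x,r_n)$ contains $B(c_n,2\sigma_n)$, which gives the upper bound in (4).

For integers $n\ge1$ and $i\ge0$, put $N=n+i$. Let $Q$ be a dyadic cube of side $2^{-i}$, and let $3Q$ be the closed concentric cube of three times the side. By lemma 2.2 with $\Omega=3Q$, the $(n,2^{-i},N^6)$-regular points of $Q$ lie in at most $CN^{7d}$ cells of level $n$. So those among them with $m_n\le N^{-7d-3}\mu(3Q)$ have measure at most $CN^{-3}\mu(3Q)$. This is summable over $Q$, $n$ and $i$. Hence, for almost every $x$ and all but finitely many pairs $(n,i)$,
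$$x\text{ is }(n,2^{-i},N^6)\text{-regular}\ \Longrightarrow\ m_n\ge N^{-7d-3}\mu(B(x,2^{-i})).$$

Given a large $n$, take the largest $i\ge0$ with $2^{-i}\ge\min(r_n,1)$; then $i\le2t_n$. By (3), $2^{-i}\le4n^5\sigma_j$ for $j\le n$. Lemma 2.1 then gives $b_j\ge\sigma_j/(C\sqrt N)$. Together with (3), these two bounds show that $x$ is $(n,2^{-i},N^6)$-regular. Thus
$$m_n\ge(n+2t_n)^{-7d-3}\mu(B(x,r_n)).\tag{5}$$
The upper local dimension of $\mu$ is at most $d$ almost everywhere (see [6, Lemma 2.6]). So $\mu(B(x,r))/r^{d+1}$ is bounded below for $r\le1$, and (5) gives, for large $n$,
$$\log(1/m_n)\le C(t_n+\log n).\tag{6}$$
By (5), it only remains to prove the bounds on $n$. Note that $t_j\le t_n+3\log n$ for $j\le n$, by (3).

For 2-means, lemma 2.1 gives
$$m_{j+1}\sigma_{j+1}^2\le m_j(\sigma_j^2-b_j^2)\le m_j\sigma_j^2\,e^{-1/(Ct_j)} .$$
Multiplying over $j<n$ and using (6), we get $n\le C(t_n+\log n)^2$. So $n\le Ct_n^2$ for large $n$.

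For PCA, put $\theta=\min_{j<n}m_j\sigma_j^2/d$. On the $(d+1)$-dimensional space of affine functions consider the norms
$$\|\varphi\|_j=\int_{U_j}|\varphi|\,d\mu+\theta\sup_{U_0}|\varphi| .$$
Their unit balls satisfy $B_0\subset B_1\subset\dots\subset B_n\subset(2/\theta)B_0$. For $j<n$, let $\ell_j$ be the function which cuts $U_j$. Since $|\ell_j|\le1$ on $U_0$,
$$\int_{U_j}|\ell_j|\,d\mu\ge m_j\lambda_1(U_j)\ge\theta .$$
Since $\ell_j$ has mean zero on $U_j$, each child carries exactly half of this integral, however unequal their masses are. Hence $\|\ell_j\|_{j+1}\le\frac34\|\ell_j\|_j$.

It follows that $B_{j+1}$ contains some $\varphi$ with $\|\varphi\|_j\ge4/3$. It therefore contains $\frac67\varphi+\frac17B_j$, which misses the interior of $B_j$. So $|B_{j+1}|\ge(1+7^{-d-1})|B_j|$, and
$$n\le C\log(2/\theta)\le C(t_n+\log n)$$
by (6). Thus $n\le Ct_n$ for large $n$. $\square$

From now on let $R=\sigma$ for PCA and $R=a$ for 2-means. In both cases $R\le2db$. Fix integers $1\le k<d$ and $M\ge2d$. Put
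$$h(U)^2=\lambda_{k+1}(U)+\dots+\lambda_d(U).$$
This is the mean square distance to a principal $k$-plane $F$ through $c(U)$. Call $U$ *flat* if $h(U)\le e^{-M}R(U)$.

If $W$ is a descendant of $U$ lying $M$ levels below it, call the pair $(U,W)$ *thin* if $U$ is flat, or if $k=d-1$ and $\operatorname{diam}W\ge R(U)$. The second alternative is included for use in section 3. The next lemma says that along thin pairs, mass decays no faster than it would for $k$ dimensional data.

**Lemma 2.4.** *Let $X$ have law $\mu_U$, and let $W$ be the cell $M$ levels below $U$ which contains $X$. Put*
$$I=\log\frac{\mu(U)}{\mu(W)},\qquad D=\min\Big(M,\log\frac{R(U)}{R(W)}\Big),$$
*and let $\chi$ be the indicator that $(U,W)$ is not thin. Then $Z=I-kD-M\chi$ has mean at most $C\log M$, and its second moment is bounded in terms of $M$ and $d$.*

*Proof.* Number the levels from $U$, and choose the unit of length so that $R(U)=1$. There are $2^M$ possible cells $W$. From this and (2), for $u\ge0$,
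$$\Pr(I>M+u)\le(2/e)^Me^{-u},\qquad\Pr(D<-u)\le2e^{-u}.\tag{7}$$
This bounds the second moment. It also shows that an event of probability at most $C/M$ contributes at most $C$ to $\mathbb EZ$. So it is enough to prove that $Z\le C\log M$ outside such an event.

By (2), (7) and Markov's inequality, we may assume that $I\le M$, that
$$\|X-c_j\|\le M^2R_j\quad\text{and}\quad R_M\le M^2R_j\qquad\text{for all }0\le j<M,$$
and, if $U$ is flat, that $\operatorname{dist}(X,F)\le Me^{-M}$. In particular $D\ge-2\log M$. The required bound is then immediate if $\chi=1$ or $D=M$.

Suppose that the pair is thin and $D<M$. Fix the value of $i=\lceil D\rceil$, and put $\rho=e^{-i}$. Then $e^{-M}\le\rho\le R_M\le M^2$, and $X$ is $(M,\rho,M^3)$-regular. We count the possible cells $W$ by lemma 2.2, where now $\eta=\rho/(8d^2M^4)$.

If $U$ is flat, take
$$\Omega=\{y:\ \|y-c(U)\|\le2M^2,\ \operatorname{dist}(y,F)\le2M\rho\}.$$
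It contains $B(X,\rho)$, and $|\Omega^\eta|\le CM^{2k}(M\rho)^{d-k}$. So there are at most $CM^{6d}\rho^{-k}$ possible cells.

Otherwise $k=d-1$ and $\operatorname{diam}W\ge1$. Take $\Omega=B(c(U),2M^2)$, which again contains $B(X,\rho)$. The set $\overline W\cap\Omega$ contains a segment of length $1/2$ starting at $X$, so its $\eta$-neighborhood has volume at least $\eta^{d-1}/C$. Again there are at most $CM^{6d}\rho^{-k}$ possible cells.

In either case, the possible cells with $I>ki+(6d+2)\log M$ have total probability at most $C/M^2$. There are at most $3M$ values of $i$, and $ki\le kD+k$. This completes the proof. $\square$

*Proof.* (Of Proposition 1.1)

We continue with both rules until (8). Put $T_n=\log(1/R_n)$, and let $I_j,D_j,\chi_j,Z_j$ be the variables of lemma 2.4 for the pair $(U_j,U_{j+M})$. As $j$ runs through a residue class modulo $M$, the variables $Z_j-\mathbb E[Z_j\mid\mathcal F_j]$ are martingale differences with bounded variances. Applying the strong law of large numbers to each class gives, almost surely,
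$$\sum_{j<n}Z_j\le Cn\log M+o(n).$$

Since $m_j$ decreases, telescoping gives $\sum_{j<n}I_j\ge M\log(1/m_n)-O(1)$. For the $D_j$, use $D_j\le T_{j+M}-T_j$ when $j\le n-M$, and $D_j\le M$ otherwise. With (3), this gives $\sum_{j<n}D_j\le MT_n+O(\log n)$. Therefore
$$\log(1/m_n)\le kT_n+\sum_{j<n}\chi_j+Cn\frac{\log M}M+o(n).$$

On the other hand, (2) and (3) give $m_n\le2\mu(B(x,2n^2R_n))$. Since $T_n\ge t_n$, lemma 2.3 shows that $\log n=o(T_n)$. So if $\underline{\dim}(\mu,x)\ge k+\delta$, then $\log(1/m_n)\ge(k+3\delta/4)T_n$ for large $n$, and
$$\sum_{j<n}\chi_j\ge\frac{3\delta}4T_n-Cn\frac{\log M}M-o(n).\tag{8}$$

For PCA, $T_n=t_n\ge n/C$ for all large $n$. Take $M=\lceil C'\delta^{-1}\log(2/\delta)\rceil$, with $C'$ large enough in terms of $d$. Then (8) shows that the set of $j$ with $\chi_j=1$ has lower density at least $\delta/C$. For these $j$ the cell $U_j$ is not flat, so
$$\lambda_1\le\sigma^2<e^{2M}h^2\le de^{2M}\lambda_{k+1}.\qquad\square$$

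## 3 Proof of proposition 1.2

In this section the rule is 2-means, so $R=a$, and $k=d-1$. We need a better bound on the rate at which cells shrink than the one in lemma 2.3.

**Lemma 3.1.** *For $\mu$-almost every $x$, we have $T_n\ge n/C$ for infinitely many $n$.*

*Proof.* Let $\Delta_j$ be the distance between the centroids of the children of $U_j$. It is $\mathcal F_j$-measurable, and $\Delta_j\ge2b_j\ge R_j/d$. Call $j$ *central* if $\|X-c_j\|\le2d\Delta_j$. Given $\mathcal F_j$, this has probability at least $1/2$.

Let $y_j$ be the centroid of the child of $U_j$ which does not contain $X$. It is at distance at least $\Delta_j/2$ from $U_{j+1}$, and hence from every later $y_i$. If $j$ is central, then $\|y_j-X\|\le(2d+1)\Delta_j$. By packing, for each $\rho>0$ there are at most $C$ central indices with $\Delta_j\in[\rho,2\rho]$. So for every $i$, the conditional expectation given $\mathcal F_i$ of the number of all $j\ge i$ with $\Delta_j\in[\rho,2\rho]$ is at most $2C$.

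For integers $T\ge1$, let $N(T)=\#\{j:T_j\le T\}$. These indices have $e^{-T}/d\le\Delta_j\le1$, so
$$\mathbb E[N(T)\mid\mathcal F_i]\le i+CT .$$
By Fatou's lemma, $\Lambda=\liminf_{T\to\infty}N(T)/T$ satisfies $\mathbb E[\Lambda\mid\mathcal F_i]\le C$ for every $i$. Martingale convergence gives $\Lambda\le C$ almost surely. Finally, the first $n$ with $T_n>T$ is at most $N(T)$, and it tends to infinity with $T$. $\square$

*Proof.* (Of Proposition 1.2)

Put $L=e^{4M/\delta}$. If $\chi_j=1$, then
$$\lambda_d(U_j)>e^{-2M}R_j^2\quad\text{and}\quad\operatorname{diam}U_{j+M}<R_j .$$
If also $\operatorname{diam}U_j\le LR_j$, then $U_j$ has eccentricity at most $L^2e^{2M}\le e^{10M/\delta}$.

Otherwise $\operatorname{diam}U_j>L\operatorname{diam}U_{j+M}$. This can happen for at most $\delta T_n/4+M$ indices $j<n$, because
$$\sum_{j\le n-M}\log\frac{\operatorname{diam}U_j}{\operatorname{diam}U_{j+M}}\le M\log\frac1{\operatorname{diam}U_n}\le MT_n .$$

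By (8), the number of $j<n$ for which $U_j$ has eccentricity at most $e^{10M/\delta}$ is therefore at least
$$\frac\delta2T_n-Cn\frac{\log M}M-o(n).$$
Take $M=\lceil C'\delta^{-1}\log(2/\delta)\rceil$ with $C'$ large, and apply lemma 3.1. $\square$

## 4 Proof of proposition 1.3

The example is a Cantor measure together with rare outliers. In one coordinate the outliers are spread over many scales. They have a large variance in that coordinate, but no cut gains much from it. A second coordinate allows 2-means to remove them in batches, without disturbing the later batches.

To identify the optimal cuts we use the following criterion. By (1), the gain of an event $A$ for a random vector $X$ is $\|\operatorname{Cov}(X,1_A)\|^2/\operatorname{Var}1_A$.

**Lemma 4.1.** *Let $X=(X_1,X_2,X_3)$ be a bounded random vector in $\mathbb R\times\mathbb R^p\times\mathbb R$, and let $A_0$ be an event with $0<\Pr(A_0)<1$. Let $\bar X_1=\mathbb E[X_1\mid1_{A_0}]$, and suppose that its two values are at distance $\Delta>0$. Put $g=\Delta^2\operatorname{Var}1_{A_0}$ and $X_1'=X_1-\bar X_1$. Let $\theta,\varepsilon>0$ satisfy $\theta+14\varepsilon<1$, and suppose that*

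*(i) $|X_1'|\le\varepsilon\Delta$ and $\operatorname{Var}X_1'\le\varepsilon g$;*

*(ii) $X_2$ is independent of $A_0$, and its covariance matrix has norm at most $(\theta+\varepsilon)g$;*

*(iii) $\mathbb E[X_3\mid1_{A_0}]=0$, and $\Pr(|X_3|>u)\le\varepsilon g/u^2$ for all $u>0$.*

*Then, up to null sets, $A_0$ and its complement are the only events of maximal gain.*

*Proof.* The gain of $A_0$ is $g$. Let $A$ be any event with $\nu=\operatorname{Var}1_A>0$. Put $\pi=\mathbb E[1_A\mid1_{A_0}]$, define $\tau$ by $\tau\nu=\mathbb E\,\pi(1-\pi)$, and let $A_1=\{\pi>1/2\}$. Then
$$\operatorname{Var}\pi=(1-\tau)\nu,\qquad\mathbb E(1_A-\pi)^2=\tau\nu,\qquad\Pr(A\triangle A_1)=\mathbb E\min(\pi,1-\pi)\le2\tau\nu .$$
Each of $X_1'$, $X_2$, $X_3$ has constant conditional mean given $1_{A_0}$. So in its covariance with $1_A$ we may replace $1_A$ by $1_A-\pi$ or by $1_A-1_{A_1}$. This gives
$$\|\operatorname{Cov}(X_2,1_A)\|^2\le(\theta+\varepsilon)g\tau\nu$$
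and
$$\operatorname{Cov}(X_3,1_A)^2\le\Big(\int_0^\infty\min(2\tau\nu,\varepsilon g/u^2)\,du\Big)^2=8\varepsilon g\tau\nu .$$

Write $\operatorname{Cov}(X_1,1_A)=\alpha+\beta$, where $\alpha=\operatorname{Cov}(\bar X_1,\pi)$ and $\beta=\operatorname{Cov}(X_1',1_A)$. By the Cauchy–Schwarz inequality, $\alpha^2\le g(1-\tau)\nu$ and $\beta^2\le\varepsilon g\tau\nu$. The two values of $\pi$ differ by at most 1, so $|\alpha|\le g/\Delta$. Also $|\beta|\le2\varepsilon\Delta\tau\nu$. Hence
$$(\alpha+\beta)^2\le g\nu(1-\tau+5\varepsilon\tau).$$
Adding the three estimates, the gain of $A$ is at most $g\,[1-\tau(1-\theta-14\varepsilon)]$. Finally, $\tau=0$ only when $A$ is $A_0$ or its complement. $\square$

*Proof.* (Of Proposition 1.3)

Put $\theta=2^{-1/s}$ and $r=\theta^p$, where $p$ is a large integer. Below, $o(1)$ tends to zero as $p\to\infty$, uniformly in the indices $i$ and $j$. Let $\xi_0,\xi_1,\dots$ be independent uniform signs, let $\mathbf e_0,\dots,\mathbf e_{p-1}$ be the standard basis of $\mathbb R^p$, and put
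$$\Xi=\sum_{i\ge0}\xi_i\,\theta^i\,\mathbf e_{i\bmod p}.$$
Its law is a product of $p$ Cantor measures with ratio $r$, and is Ahlfors regular of dimension $p\log2/\log(1/r)=s$.

Independently of $\Xi$, take disjoint events $E_1,E_2,\dots$ with $\Pr(E_j)=r^j/\theta$. Independently of all these, take symmetric random variables $W_j$ with
$$\Pr(|W_j|=2^u)=r4^{-u}\quad(u=1,\dots,j),$$
and $W_j=0$ otherwise. Thus $\mathbb EW_j^2=rj$, while $\Pr(|W_j|>y)\le\frac43r/y^2$ for all $y>0$. Set
$$(Y,Z)=r^{j/2}(1,W_j)\ \text{ on }E_j,\qquad(Y,Z)=(0,0)\ \text{ off }\textstyle\bigcup_jE_j .$$

Let $\mu$ be the law of $(\Xi,Y,Z)$ in $\mathbb R^{p+2}$. Both rules commute with similarities, so we do not normalize its diameter. It has no atoms, and it has compact support when $r\le1/4$. The pair $(Y,Z)$ takes countably many values and is independent of $\Xi$, so $\mu$ has local dimension $s$ almost everywhere.

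Let $j\ge1$ and $p(j-1)\le i\le pj$. Say that a cell has *type* $(i,j)$ if, up to a null set, it is obtained by fixing $\xi_0,\dots,\xi_{i-1}$ and excluding $E_1,\dots,E_{j-1}$. The root has type $(0,1)$.

In a cell of type $(i,j)$, the coordinates of $\Xi$ are independent of one another and of $(Y,Z)$. Their variances are $\theta^{2l}/(1-r^2)$ for $i\le l<i+p$. The probabilities of the remaining events $E_l$ are multiplied by $1+o(1)$. So, with $g_j=r^{2j}/\theta=\theta^{2pj-1}$, we have in such a cell
$$\mathbb EY^2=(1+o(1))g_j,\qquad\Pr(|Z|>u)\le2rg_j/u^2,\qquad\operatorname{Var}Z\ge jrg_j .\tag{9}$$
We apply lemma 4.1 with $X_3=Z$.

If $i<pj$, let $A_0=\{\xi_i=1\}$, and let $X_1$ be the coordinate of $\Xi$ in which $\xi_i$ occurs. Let $X_2$ consist of $Y$ and the other coordinates of $\Xi$. Then $\Delta=2\theta^i$, $g=\theta^{2i}$ and $|X_1'|\le2r\theta^i$. Since $g_j\le\theta g$, the hypotheses hold with $\varepsilon=o(1)$. So the cut is made by the sign of $\xi_i$, and both children have type $(i+1,j)$.

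If $i=pj$, let $A_0=E_j$, $X_1=Y$ and $X_2=\Xi$. Then $\Delta=(1+o(1))r^{j/2}$ and $g=(1+o(1))g_j$. The variable $X_1'$ vanishes on $E_j$. It is bounded by $r^{(j+1)/2}$, and its variance is at most $\mathbb E[Y^2;E_j^c]=o(1)g_j$. The largest variance of a coordinate of $\Xi$ is $(1+o(1))\theta g_j$. Again the hypotheses hold with $\varepsilon=o(1)$. So the cut removes $E_j$, and the other child has type $(pj,j+1)$.

Fix $p$ large enough for these conclusions, and so that $\Pr(Y=Z=0)\ge1/2$. For almost every point with $Y=Z=0$, every cell $U_n$ has some type $(i,j)$, where $n=i+j-1\le(p+1)j$. Its covariance matrix is diagonal, by the symmetry of the $W_l$. By (9), one diagonal entry is at least $jr^{2j+1}$, and all the others are at most $2r^{2j-2}$. Hence
$$\frac{\lambda_1(U_n)}{\lambda_2(U_n)}\ge\frac{r^3j}2\ge\frac{r^3}{2(p+1)}\,n.\qquad\square$$

## 5 Proof of proposition 1.4

*Proof of (a).* Let $h$ and $F$ be as in section 2, for the cell $U_n$. Since $s>k$, every $k$-plane is $\mu$-null, so $h>0$. By Chebyshev's inequality, half of the mass of $U_n$ lies within $2\sigma_n$ of $c_n$ and within $2h$ of $F$. This region is covered by $C(\sigma_n/h)^k$ balls of radius $h$. With (4) we obtain
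$$A^{-1}t_n^{-C}\sigma_n^s\le m_n\le CA\,\sigma_n^kh^{s-k}.$$
So $(\sigma_n/h)^{s-k}\le CA^2t_n^C$.

There are $2^n$ cells at level $n$, so almost surely $m_n\ge e^{-n}$ for large $n$, by the Borel–Cantelli lemma. As $m_n\le CA\sigma_n^s$, this gives $t_n\le2n$ for large $n$. The claim follows from $\lambda_1/\lambda_{k+1}\le d\sigma_n^2/h^2$. $\square$

*Proof of (b).* Let $f$ be the density of the absolutely continuous part of $\mu$. Let $\alpha$ be a power of 2, and let $S$ be the set $\{\alpha\le f<2\alpha\}\cap U_0$, with a Lebesgue-null set carrying the singular part removed. On $S$, the measure $\mu$ and Lebesgue measure have the same null sets. It is enough to treat almost every $x\in S$.

We first show that variance and width are eventually comparable. Let $\mathcal F_\infty$ be the $\sigma$-field generated by all the cells. By (3) and lemma 2.3, $c_n(x)\to x$ for $\mu$-almost every $x$. So $S$ agrees with a set of $\mathcal F_\infty$ up to a $\mu$-null set, and $\mu(S\cap U_n)/m_n\to1$ almost everywhere on $S$. For large $n$, therefore, $\mu_{U_n}$ dominates one quarter of the uniform probability measure on $S\cap U_n$.

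Put $\gamma_n=|S\cap U_n|/|U_n|$. If $U_n$ has width $w$ in some direction, a slab of thickness $\gamma_nw/(2d)$ perpendicular to it contains at most half of $S\cap U_n$, by the slab bound. Hence
$$\text{the variance of }\mu_{U_n}\text{ in that direction is at least }\gamma_n^2w^2/C .\tag{10}$$

Now use martingale convergence for Lebesgue measure on $U_0$. It shows that $\gamma_n$ tends to the conditional probability of $S$ given $\mathcal F_\infty$, which is positive almost everywhere on $S$. Since $\sigma_n\to0$, (10) shows that almost all of $S$ lies in $H=\{x:\operatorname{diam}U_n(x)\to0\}$. But $c_n(x)\to x$ at every point of $H$, so $S\cap H\in\mathcal F_\infty$. It follows that $\gamma_n\to1$ almost everywhere on $S$.

Thus for almost every $x\in S$ there is $n_0$ such that $\operatorname{diam}U_n\le C\sigma_n$ for $n\ge n_0$. For these $n$, the closure of each child of $U_n$ contains a point whose distance from the cut is at least
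$$\frac{\sigma_n^2}{2d\operatorname{diam}U_n}\ge\frac{\operatorname{diam}U_n}C .\tag{11}$$
For PCA, this holds because the positive and negative parts of $\ell$ each have mean at least $\lambda_1/(2\operatorname{diam}U_n)$. For 2-means, the centroids of the children are at distance at least $b_n\ge a_n/(2d)$ from the cut, and $a_n\ge\sigma_n^2/\operatorname{diam}U_n$.

Almost every $x\in S$ is interior to all its cells. So for large $N$, the set $\overline{U_N}$ is a polytope whose faces all come from cuts of cells of level at least $n_0$. Let $B(z,r)$ be a largest ball in it. The origin is a convex combination of the inward normals of the faces touched by this ball. By Carathéodory's theorem there are $q\le d+1$ cutting functions $\ell_1,\dots,\ell_q$, with signs chosen to be nonnegative on $U_N$, and weights $w_i\ge0$, such that
$$\sum_iw_i=1,\qquad\sum_iw_i\ell_i\equiv r .$$

Number them in the order in which the cuts were made. Let $d_i$ be the diameter of the cell cut by $\ell_i$. By (11), the closure of that cell contains a point $y_i$ with $\ell_i(y_i)\ge d_i/C$. For $j<i$ we have $\ell_j(y_i)\ge0$. For $j>i$ we have $\ell_j(y_i)\ge\ell_j(z)-d_i\ge-d_i$. Evaluating the identity at $y_i$ gives
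$$w_i\le C\Big(\frac r{\operatorname{diam}U_N}+\sum_{j>i}w_j\Big).$$
By downward induction on $i$, we get $1\le(1+C)^{d+1}r/\operatorname{diam}U_N$. So $U_N$ has width at least $\operatorname{diam}U_N/C$ in every direction. By (10), for large $N$,
$$\lambda_d(U_N)\ge(\operatorname{diam}U_N)^2/C\ge\lambda_1(U_N)/C.\qquad\square$$

## 6 Conclusions and further work

For compactly supported data without atoms, the cells of iterated PCA around a typical point show at least as many comparable principal values as the lower local dimension, at a positive proportion of levels. Iterated 2-means has this property, in the sense of upper density, for data of codimension less than one, and does not have it in general. The following questions are left open:

1. For which pairs $(k,d)$ does proposition 1.2 extend to $\lambda_1/\lambda_{k+1}$? The example of section 4 has large codimension.
2. Can the bounds in propositions 1.1 and 1.2 be made polynomial in $1/\delta$? How must they depend on $d$?
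3. Is the power of $n$ in proposition 1.4(a) necessary? For the volume measure on a compact smooth manifold, that proposition is a version of the statement for manifolds asked for in [7], with a power of $n$ in place of a constant.
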